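# Near-Linear Time Exact Cross-Validation with Box Kernels in Smooth Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial regression with a box kernel takes near-linear time once the bandwidth is given (Wang, Wu and Du 2018). Its leave-one-out cross-validation score, however, is a step function of the bandwidth with quadratically many jumps. We show that an exact global minimizer, over all bandwidths from $(\log^4 n/n)^{1/d}$ up to a constant, can be found with overwhelming probability in expected time $n\,\mathrm{polylog}\,n$. This holds for every fixed dimension and degree, for i.i.d. samples from a smooth model with positive design density, non-degenerate sub-Gaussian noise and non-degenerate bias. For even degrees we require the score to be trimmed at the boundary. Some assumption on the data is needed: under the Strong Exponential Time Hypothesis, arbitrary inputs require time $n^{2-o(1)}$, already for local averaging.

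## 1. Introduction

On a large data set, a nonparametric estimator is only as fast as the procedure that tunes it. We consider the regression model
$$Y_i=m(X_i)+\xi_i,\qquad X_i\in[0,1]^d,\quad i=1,\dots,n,$$
and the local polynomial estimator of degree $k$ (Fan and Gijbels 1996). Its bandwidth $h$ is commonly chosen to minimize the *leave-one-out cross-validation score*
$$\mathrm{CV}(h)=\sum_{i:\,X_i\in\mathcal W}\big(Y_i-\widehat m_{-i,h}(X_i)\big)^2 ,$$
where $\widehat m_{-i,h}$ omits observation $i$ and $\mathcal W$ is a fixed validation region.

The statistical theory of this selector is classical (Härdle and Marron 1985, Härdle, Hall and Marron 1988). Fast evaluation at a *given* bandwidth is also well studied (Seifert et al. 1994, Langrené and Warin 2019). For the box kernel, Wang, Wu and Du (2018) use binary indexed trees to compute all fits exactly, which gives one value of CV in $O(n\log^d n)$ time.

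The box kernel that makes this possible also makes CV jump whenever $h$ passes one of the $\binom n2$ pairwise distances. A coarse grid can miss the minimum, and so can a local search. This raises the following question.

**Question 1.** *Can an exact global minimizer of* CV *be computed in $O(n\,\mathrm{polylog}\,n)$ time?*

We show that the answer is yes for random samples from a smooth, non-degenerate model (Theorem 1). It is no for arbitrary inputs, assuming the Strong Exponential Time Hypothesis, or SETH (Theorem 2).

The algorithm benefits from the roughness of the score. Near its minimum, CV fluctuates like a Brownian path, and at each resolution few grid points come close to the minimum of such a path. But CV is a quadratic form in only $n$ noise variables, so its increments are dependent. We count its near-minimizers directly, by showing that a slight change of the noise turns a near-minimizer into the winner of a much larger interval.

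The closest algorithmic idea is that of Grill, Valko and Munos (2018), who optimize a Brownian path to accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ expected queries. Our refinement scheme follows theirs. Our counting argument is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the winner gaps of Beier and Vöcking (2006).

Existing accelerations of cross-validation use binning (Fan and Marron 1994), numerical optimization of a quickly evaluated score (Hofmeyr 2020), or subsampling (Barreiro-Ures, Cao and Francisco-Fernández 2021). They do not guarantee the global minimizer. Enumerating the jumps does, but there are order $n^{9/5}$ of them even at bandwidths of the optimal order when $d=k=1$. We know of no earlier near-linear guarantee or hardness result for this problem.

## 2. Cross-validated local polynomial regression

Throughout, $d$ and $k$ are constants and $L=\log n$. The *box* at $x$ is $\{y:\|y-x\|_\infty\le h\}$. To obtain $\widehat m_{-i,h}(X_i)$, fit a polynomial of total degree at most $k$ by least squares to the points $j\ne i$ in the box at $X_i$, and evaluate it at $X_i$. We set $\mathrm{CV}(h)=\infty$ if a required fit is not unique.

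The score is *trimmed* if $\mathcal W$ is a closed rectangle of positive volume inside $(0,1)^d$, and *untrimmed* if $\mathcal W=[0,1]^d$. Put $I=\{i:X_i\in\mathcal W\}$. For a given constant $\bar h\in(0,1]$, we minimize over
$$H=\big[(L^4/n)^{1/d},\ \bar h\big].$$
Let $\beta$ be the smallest even integer larger than $k$.

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a positive density $p$ on $[0,1]^d$. Both $m$ and $p$ belong to $C^\beta([0,1]^d)$.

**Assumption 2.** We have $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\exp(\xi_i^2/C_0)\mid X_i]\le2$ for a constant $C_0$. The variance $\sigma^2(x)=\mathbb E[\xi_i^2\mid X_i=x]$ is positive and belongs to $C^2([0,1]^d)$.

Project $m$ onto the polynomials of degree at most $k$ in $L^2(p)$ of the box at $x$. Let $b(x,h)$ be the value of this projection at $x$, minus $m(x)$. The integrated squared bias is $B(h)=\int_{\mathcal W}b(x,h)^2p(x)\,dx$.

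**Assumption 3.** For some $c>0$, we have $B(h)\ge ch^{2\beta}$ on $(0,\bar h]$.

For small $\bar h$, this is the usual requirement that the leading bias term not vanish identically. When $k=1$, it says that the Laplacian of $m$ is not identically zero on $\mathcal W$. Discrete noise, such as that of binary responses, is allowed.

**Conventions.** Upper bounds on time count unit-cost operations on reals, including exp and log. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model, $\mathcal W$, $\bar h$, $d$ and $k$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in its parameters. Polynomially many such events may be intersected.

If a vector $\ell$ and a matrix $M$ depend only on $X=(X_1,\dots,X_n)$, then w.o.p.
$$|\ell^\top\xi|\lesssim L\|\ell\|_2,\qquad \big|\xi^\top M\xi-\mathbb E[\xi^\top M\xi\mid X]\big|\lesssim L^2\|M\|_F. \tag{1}$$
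These are the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin 2013), applied conditionally on $X$.

## 3. Our method

**Theorem 1.** *Suppose Assumptions 1–3 hold, and either the score is trimmed or $k$ is odd. Then Algorithm 1 returns a global minimizer of* CV *over $H$ with probability $1-n^{-\omega(1)}$. Its expected running time is $O(n\log^Cn)$, where $C$ depends only on $d$ and $k$.*

We first describe an exact sweep and the algorithm built on it. We then show that the algorithm keeps the minimizer, and finally that it keeps little else.

### 3.1. Sweeping an interval: a warm-up

Each fit is determined by $O(1)$ sums of monomials over its box. Wang, Wu and Du (2018) compute these sums for $n$ boxes in $O(n\log^dn)$ expected time. Subtracting each point's own term gives $\mathrm{CV}(h)$. We call this an *evaluation*.

To minimize CV over $[h_1,h_2]$, first evaluate at $h_1$. Then list the $\nu$ pairs whose distance lies in $(h_1,h_2]$. The partners of a point lie in a union of $2d$ rectangles, so a range tree lists all pairs in $O(n\log^dn+\nu)$ time (de Berg et al. 2008, Chapter 5). Process the pairs by increasing distance, reading the score after each distinct distance. Each pair changes at most two fits, at cost $O(1)$.

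This *sweep* costs $O(n\log^dn+\nu\log n)$. On all of $H$, that is $O(n^2\log n)$.

### 3.2. Dyadic refinement with pruning

We parametrize bandwidths by $t=\log h$.

> **Algorithm 1.**
>
> 1. *Pilot.* Among the integers $t$ with $e^t\in H$, let $t_0$ minimize $\mathrm{CV}(e^t)$. Put $V_0=e^{-dt_0}$ and $\tau(\eta)=L^3(\sqrt{V_0\eta}+V_0\eta^2)$.
> 2. Set $\eta=1$ and take $t_0-2,\dots,t_0+2$ as candidates. From now on, ignore every $t$ outside $[t_0-2,t_0+2]\cap\log H$.
> 3. *Prune.* Evaluate all candidates. The *survivors at level $\eta$* are those whose score is within $\tau(\eta)$ of the best candidate's score.
> 4. *Refine.* If $\eta>L^2V_0/n$, halve $\eta$, take $t-\eta,\ t,\ t+\eta$ as the new candidates for each survivor $t$, and return to Step 3.
> 5. *Finish.* Sweep $[e^{t-\eta},e^{t+\eta}]$ for each survivor $t$. Return the best bandwidth found.

The algorithm does not use $m$, $p$ or the law of the noise.

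### 3.3. Sufficient statistics

Let $\psi(u)$ list the distinct monomials of degree at most $k$, starting with $1$, and let $e_1$ be the first unit vector. With $u=(y-x)/h$, define
$$g_{x,h}(y)=\mathbb I[\|u\|_\infty\le1]\Big(\psi(u)\psi(u)^\top,\ \ \psi(u)\tfrac{m(y)-m(x)}h,\ \ \sigma^2(y)\psi(u)\psi(u)^\top\Big).$$
This function is bounded, and it is Lipschitz in $t$ while $y$ stays in the box. Put $N_h=(n-1)h^d$ and
$$S_i=(G_i,r_i,Q_i)=\frac1{N_h}\sum_{j\ne i}g_{X_i,h}(X_j),\qquad \bar S(x,h)=(\bar G,\bar r,\bar Q)=h^{-d}\!\int g_{x,h}\,p .$$
Let
$$\Phi_1(G,r,Q)=e_1^\top G^{-1}r,\qquad \Phi_2(G,r,Q)=e_1^\top G^{-1}QG^{-1}e_1 .$$
Then $b(x,h)=h\Phi_1(\bar S)$. Put $A(h)=\int_{\mathcal W}\Phi_2(\bar S)\,p\,dx$. A *local moment* is a quantity $h^{-d}\int\Pi(g_{x,h})\,p$, where $\Pi$ is a nonconstant monomial. Write $\partial=d/dt$.

**Lemma 1.**

(a) *For $x\in\mathcal W$ and $h\le1$, the eigenvalues of $\bar G$ and $\bar Q$ are bounded away from zero. Also $\bar S$ is bounded and Lipschitz in $t$, and $|b|+|\partial b|\lesssim h^\beta$ wherever $\partial b$ exists.*

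(b) *There are $A_0,B_0>0$ such that, as $h\to0$ and for $j=0,1,2$,*
$$\partial^jB=((2\beta)^j+o(1))B_0h^{2\beta},\qquad \partial^j(A-A_0)=o(1).$$

(c) *If $\Psi$ is a smooth function of $h^d$ and finitely many local moments, then $\int_{\mathcal W}\Psi\,p\,dx$ and its first two $t$-derivatives are bounded for small $h$.*

*Proof.* (a) The domain of $u$ contains a cube of side one, which gives the eigenvalue bounds. Increasing $t$ by a small $\epsilon$ adds volume $O(\epsilon h^d)$ to the box, which gives the Lipschitz bound.

Polynomials are reproduced by the fit. In the formula for $b$, we may therefore replace $m(y)-m(x)$ by the remainder of the degree-$k$ Taylor expansion at $x$. The same two observations then give $|b|+|\partial b|\lesssim h^{k+1}$, which settles odd $k$.

For even $k$ the score is trimmed. For small $h$,
$$b(x,h)=e_1^\top\Big(\int\psi\psi^\top p(x+hu)\,du\Big)^{-1}\int\psi\,\big(m(x+hu)-m(x)\big)p(x+hu)\,du, \tag{2}$$
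with both integrals over $[-1,1]^d$. The right side is $C^\beta$ in $h$ near $0$, and it is even in $h$ by the substitution $u\to-u$. Its Taylor coefficient of order $k+1$ therefore also vanishes. This proves (a).

(b), (c) In the trimmed case, the domain of $u$ does not depend on $h$ for small $h$. In the untrimmed case, split each coordinate range into $[0,h]$, $[h,1-h]$ and $[1-h,1]$. Parametrize these by $hz$, $h+(1-2h)z$ and $1-hz$, with $z\in[0,1]$. On each of the $3^d$ pieces, $x$ is affine in $h$, the Jacobian is polynomial in $h$, and the domain of $u$ again does not depend on $h$.

In these coordinates (2) holds over that domain. So $b$ is $C^\beta$ in $h$ down to $h=0$, with jointly continuous derivatives, and it is $O(h^\beta)$. Taylor's theorem gives $\partial^jb=\beta^jb_0h^\beta+o(h^\beta)$ uniformly for $j\le2$, with $b_0$ independent of $h$. This gives the expansion of $B$, and $B_0>0$ by Assumption 3. Similarly, $A$ is positive and $C^2$ in $h$ down to $h=0$, which completes (b).

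For (c), the function $f(h)=m(x+hu)-m(x)$ is $C^2$ with $f(0)=0$. Hence $f/h$ and its first two $t$-derivatives are bounded. All other factors are $C^2$ in $h$. ∎

From now on, $\Phi_1$ and $\Phi_2$ denote smooth, compactly supported functions that agree with the formulas above near the closure of the range of $\bar S$.

Let $h_n=e^{t_n}$ minimize $nB_0h^{2\beta}+A_0h^{-d}$, and put
$$V=h_n^{-d}\asymp n^{d/(2\beta+d)},\qquad N=n/V\asymp h_n^{-2\beta},\qquad J=[t_n-4,\,t_n+4].$$
For $t,t'\in J$, the symbol $\Delta$ denotes the value at $t'$ minus the value at $t$, and
$$\rho=|t'-t|+L^2/N.$$
Let $t_{ij}=\log\|X_i-X_j\|_\infty$. A pair *crosses* if exactly one of $t_{ij}\le t$ and $t_{ij}\le t'$ holds.

**Lemma 2.** *W.o.p. the design has the following properties, where $E_i=S_i-\bar S(X_i,h)$ for $i\in I$.*

(a) *For all $h\in H$, we have $\|E_i\|\lesssim LN_h^{-1/2}$, and every design point has $O(N_h)$ points within distance $2h$.*

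(b) *For all $t,t'\in J$, we have $\|\Delta E_i\|\lesssim L\sqrt{\rho/N}\le\rho$, and every design point lies in $O(N\rho)$ crossing pairs.*

*Proof.* Condition on $X_i$. The summands $g$ and $\Delta g$ are bounded, with second moments $O(h^d)$ and $O(h^d\rho)$. Since $N_h\ge L^2$ and $N\rho\ge L^2$, Bernstein's inequality proves all claims on a grid of mesh $1/n$ in $t$.

Within one grid cell, w.o.p. each point gains at most $L^2$ neighbours. Thus $E_i$ varies by $O(L^2/N_h)$ in the cell, which the stated bounds absorb. ∎

On this event all fits are unique. For $i\in I$ and $j\ne i$, the weight of $Y_j$ in the $i$th fit is
$$W_{ij}=N_h^{-1}e_1^\top G_i^{-1}\psi\big((X_j-X_i)/h\big)\,\mathbb I[t_{ij}\le t],$$
and the conditional bias of that fit is $b_i=h\Phi_1(S_i)$. Set all other $W_{ij}$ and $b_i$ to zero, and write $\mathbf b=(b_i)$. Minimizing CV is the same as minimizing
$$Z(t):=\mathrm{CV}(e^t)-\sum_{i\in I}\xi_i^2=\xi^\top M\xi+2\ell^\top\xi+\|\mathbf b\|_2^2, \tag{3}$$
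where $M=W^\top W-W-W^\top$ and $\ell=W^\top\mathbf b-\mathbf b$. Since $W$ has zero diagonal,
$$R(t):=\mathbb E[Z(t)\mid X]=\sum_{i\in I}\varphi_t(S_i),\qquad \varphi_t=h^2\Phi_1^2+\Phi_2/N_h. \tag{4}$$

Row $i$ of $W$, the number $b_i$ and the term $\varphi_t(S_i)$ depend on $h$ only through the set of neighbours of $i$. Given $X$, the pair $(W,\mathbf b)$ therefore takes at most $n^2$ values. We can thus apply (1), and other bounds conditional on $X$, to all $t$ and $t'$ simultaneously.

### 3.4. The pilot bandwidth

Fix a minimizer $\hat t$ of $Z$ over $\log H$.

**Lemma 3.** *W.o.p., $\hat t=t_n+o(1)$ and $|t_0-t_n|\le3/2$.*

*Proof.* By Lemma 2(a), uniformly on $H$,
$$\sum_{i\in I}\big(b_i-b(X_i,h)\big)^2\lesssim L^2h^{2-d}=o(nh^{2\beta}+h^{-d}).$$
For the last step, treat $h\le L^{-2}$ and $h>L^{-2}$ separately. Also $\Phi_2(S_i)=\Phi_2(\bar S(X_i,h))+O(1/L)$.

The functions $b(x,h)^2/h^{2\beta}$ and $\Phi_2(\bar S(x,h))$ are bounded and Lipschitz in $t$. Hoeffding's inequality on a grid and Assumption 3 now give, uniformly on $H$,
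$$R(t)=(1+o(1))\big(nB(h)+A(h)h^{-d}\big)\gtrsim V.$$
The absolute row and column sums of $W$ are bounded, so $\|W\|_{\rm op}\lesssim1$. Hence $\|M\|_F+\|\ell\|_2\lesssim\|W\|_F+\|\mathbf b\|_2\lesssim\sqrt R$. By (1), $Z=(1+o(1))R$.

It follows that $Z(t_n+x)/V$ converges locally uniformly to
$$F(x)=A_0\Big(e^{-dx}+\frac d{2\beta}e^{2\beta x}\Big),$$
and is at least a constant times $F(x)$ on the whole range. The function $F$ is strictly convex, has its minimum at $0$, and tends to infinity on both sides. Each of $[t_n-1,t_n]$ and $[t_n,t_n+1]$ contains an integer. Both claims follow. ∎

In particular, w.o.p. $\hat t\in[t_0-2,t_0+2]\subset J$ and $V_0\asymp V$, and the last level has $\eta\asymp L^2/N$.

### 3.5. Increments of the score

**Lemma 4.** *On the event of Lemma 2, the following hold for all $t,t'\in J$.*

(a) *$\Delta W_{ij}$ is $O(1/N)$ for crossing pairs and $O(\rho/N)$ otherwise. Also $\Delta M_{ij}=-\Delta W_{ij}-\Delta W_{ji}+O(\rho/N)$.*

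(b) *Every row of $\Delta M$ has $\ell_1$ norm $O(\rho)$ and $\ell_2$ norm $O(\sqrt{\rho/N})$.*

(c) *$|b_i|\lesssim N^{-1/2}$ and $|\Delta b_i|+|\Delta\ell_i|\lesssim\sqrt{\rho/N}$.*

*In particular, $\|\Delta M\|_F+\|\Delta\ell\|_2\lesssim\sqrt{V\rho}$.*

*Proof.* The bound on $\Delta W_{ij}$ follows from $\|\Delta S_i\|\lesssim\rho$. By the counts in Lemma 2, the absolute row and column sums of $\Delta W$ are $O(\rho)$. Hence the entries of $\Delta(W^\top W)$ are $O(\rho/N)$, and only $O(N)$ of them per row are nonzero. This proves (a) and (b).

For (c), write
$$b_i-b(X_i,h)=h\int_0^1\nabla\Phi_1(\bar S+\theta E_i)\cdot E_i\,d\theta .$$
This is $O(hLN^{-1/2})$, and its increment is $O(hL\sqrt{\rho/N})$. On $J$ we have $hL\le1$ and $h^\beta\asymp N^{-1/2}$, so Lemma 1(a) gives the bounds on $b_i$ and $\Delta b_i$. The column sums of $W$ and $\Delta W$ then give the bound on $\Delta\ell_i$. ∎

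The next lemma separates the score into a smooth convex curve and a fluctuation of Brownian size.

**Lemma 5.** *There is a deterministic $C^2$ function $D$ on $J$, with $D''\asymp V$ and with minimizer $t_*=t_n+o(1)$, such that w.o.p.*
$$|\Delta(Z-D)|\lesssim L^2\sqrt{V\rho}\qquad\text{for all }t,t'\in J. \tag{5}$$

*Proof.* By (1) and Lemma 4, $|\Delta(Z-R)|\lesssim L^2\sqrt{V\rho}$ w.o.p. It remains to treat $R$. Define $R$ for every design by the sum in (4), so that always $|R|\lesssim n$.

*Step 1: the mean.* Condition on $X_1=x$. A joint cumulant of order $j\ge2$ of the coordinates of $S_1$ equals $N_h^{1-j}$ times a polynomial in $h^d$ and the local moments. Central moments are sums of products of such cumulants. In particular, $\mathbb E\|E_1\|^q\lesssim N^{-q/2}\le n^{-3}$ for a large even constant $q$.

Expand $\Phi_1^2$ and $\Phi_2$ about $\bar S$ to order $q-1$, take expectations, and integrate over $x$. This gives $\mathbb ER=D+O(n^{-2})$, where
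$$D=nB(h)+\frac n{N_h}A(h)+n\sum_{j\ge1}N_h^{-j}\int_{\mathcal W}\big(h^2\Psi_j+N_h^{-1}\widetilde\Psi_j\big)p\,dx .$$
The sum is finite, and $\Psi_j,\widetilde\Psi_j$ are as in Lemma 1(c). The last term and its first two derivatives are therefore $O(Vh_n^2+V/N)=o(V)$. By Lemma 1(b), $D(t_n+\cdot)/V\to F$ in $C^2([-4,4])$. This gives the stated properties of $D$.

*Step 2: the influence of one point.* Fix $t,t'$. We claim that, on the event of Lemma 2, deleting a point $X_j$ while keeping $N_h$ unchanged alters $\Delta R$ by $O(\sqrt{\rho/N})$.

Its own term contributes $O(\sqrt\rho/N)$, by Lemma 4(c). For $i\ne j$, put $g=g_{X_i,h}(X_j)$. The deletion lowers $\varphi_t(S_i)$ by
$$\int_0^1\nabla\varphi_t(S_i-\theta g/N_h)\cdot g/N_h\,d\theta,\qquad \nabla\varphi_t=2(h\Phi_1)\,h\nabla\Phi_1+\nabla\Phi_2/N_h .$$
Along this segment, $h\Phi_1=b_i+O(1/N)$. So the gradient is $O(N^{-1/2})$, and its increment from $t$ to $t'$ is $O(\sqrt{\rho/N})$.

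Each of the $O(N\rho)$ crossing pairs $(i,j)$ thus contributes $O(N^{-3/2})$. For the other $O(N)$ neighbours, $\Delta(g/N_h)=O(\rho/N)$, so each contributes $O(N^{-1}\sqrt{\rho/N})$. Summing proves the claim.

*Step 3: concentration.* We use bounded differences on a typical event, as in Warnke (2016). By Step 2, replacing $X_j$ by an independent copy changes $\Delta R$ w.o.p. by at most some $\gamma\asymp\sqrt{\rho/N}$. Since $|R|\lesssim n$, Markov's inequality shows that each Doob martingale difference of $\Delta R$ is w.o.p. at most $2\gamma$ in absolute value.

Truncating these differences at $2\gamma$ and recentring them changes their sum by $n^{-\omega(1)}$ in mean absolute value. Azuma's inequality then gives, w.o.p.,
$$|\Delta R-\mathbb E\Delta R|\lesssim L\sqrt n\,\gamma\asymp L\sqrt{V\rho}.$$

*Step 4: uniformity.* Apply Step 3 on a grid of mesh $n^{-3}$. Suppose that more than $L$ points gain a neighbour within one grid cell. Then the pairs crossing in that cell contain a forest with $f=\lceil L/2\rceil$ edges.

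There are at most $n^{2f}$ such forests. Removing leaves one at a time shows that each occurs with probability at most $(Cn^{-3})^f$. So w.o.p. at most $L$ terms of (4) change in any cell, each by $O(LN^{-3/2})$. This change, the change in $D$ and the $O(n^{-2})$ error from Step 1 are all $O(\sqrt{V\rho})$. ∎

### 3.6. Correctness of pruning

The curvature $Vx^2$ and the fluctuation $\sqrt{Vx}$ balance at $x=T:=V^{-1/3}$, a cube-root scale as in Kim and Pollard (1990). Put
$$J_0=[t_*-L^2T,\ t_*+L^2T].$$

**Lemma 6.** *W.o.p. the following hold.*

(a) *At every level $\eta$, some survivor is within $\eta/2$ of $\hat t$.*

(b) *Every survivor $t$ at level $\eta$ satisfies $Z(t)\le Z(\hat t)+2\tau(\eta)$ and $|t-t_*|\le L^2\max(\eta,T)$.*

(c) *For $t,t'\in J_0$, we have $|\Delta Z|\lesssim L^3\sqrt{V\rho}$.*

*Proof.* Every level has $\eta\gtrsim L^2/N$. By (5), if $t\in J$ and $Z(t)\le Z(t_*)+y$ with $y\ge0$, then $x=|t-t_*|$ satisfies
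$$Vx^2\lesssim y+L^2\sqrt{V(x+\eta)}. \tag{6}$$
Taking $y=0$ gives $|\hat t-t_*|\lesssim\eta+L^{4/3}T$.

Weighted AM–GM gives $VT\eta\le\sqrt{V\eta}+V\eta^2$. Hence any $t\in J$ within $\eta/2$ of $\hat t$ satisfies
$$Z(t)-Z(\hat t)\lesssim V\eta(\eta+L^{4/3}T)+L^2\sqrt{V\eta}\lesssim\tau(\eta)/L .$$
Such a candidate survives. One exists at level $1$, and refining it produces one at the next level. This proves (a) and the first part of (b).

Let $\theta=\max(\eta,T)$. Then $\sqrt{V\theta}\le V\theta^2$ and $\tau(\eta)\lesssim L^3V\theta^2$. For a survivor with $x\ge\theta$, (6) gives $(x/\theta)^2\lesssim L^3+L^2\sqrt{x/\theta}$. So $x\lesssim L^{3/2}\theta$, which completes (b).

On $J_0$ we have $|\Delta D|\lesssim VL^2T|t'-t|\lesssim L^3\sqrt{V|t'-t|}$. Together with (5), this proves (c). ∎

### 3.7. Counting survivors by perturbing the noise

Lemma 6 leaves $O(L^2)$ survivors at each level $\eta\ge T$. At finer levels, curvature no longer separates the grid points and we must use the noise.

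The next lemma shows that a slight change of the noise can lower the score at a chosen $t$, relative to all points at distance at least $s$. Put
$$\kappa=\frac{\min(d,2\beta)}{4(2\beta+d)}\le\frac18,$$
so that $V,N\gtrsim n^{4\kappa}$.

**Lemma 7.** *Fix $t\in J_0$ and $s\in[L^2/N,\,1/L]$. There is a random vector $\xi'$, coupled with $(X,\xi)$, with the following properties. Here $Z'$ is the score (3) for the noise $\xi'$.*

(a) *For every measurable set $\mathcal E$, $\ \Pr[(X,\xi')\in\mathcal E]\lesssim\Pr[(X,\xi)\in\mathcal E]+n^{-2}$.*

(b) *W.o.p., for all $t'\in J_0$,*
$$|\Delta Z'-\Delta Z-\Gamma(t')|\le n^{-\kappa}\sqrt{V|t'-t|}+L^5\sqrt{V/N},$$
*where $|\Gamma(t')|\lesssim L^{-2}\sqrt{Vs}$, and $\Gamma(t')\gtrsim L^{-2}\sqrt{Vs}$ whenever $|t'-t|\ge s$.*

*Proof.* *Step 1: the jumps do not vanish.* The equivalent kernel is
$$K(u)=e_1^\top\Big(\int_{[-1,1]^d}\psi\psi^\top\Big)^{-1}\psi(u).$$
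It is the unique polynomial of degree at most $k$ with $\int_{[-1,1]^d}KP=P(0)$ for all $P$ of degree at most $k$. In particular, it is even and nonzero.

Suppose $K$ vanished on the boundary of $[-1,1]^d$. Then $K=P\prod_j(1-u_j^2)$ for a nonzero polynomial $P$. Testing against $u_1^2P$, which has degree at most $k$, gives $\int u_1^2P^2\prod_j(1-u_j^2)=0$, a contradiction. So there are a sign $\varsigma$ and a nonempty relatively open subset $U$ of the boundary on which $\varsigma K\ge c>0$.

*Step 2: the direction of the perturbation.* Fix a closed rectangle $\mathcal W_0$ of positive volume in the interior of $\mathcal W$. Call $(i,j)$ *eligible* if $i$ is odd, $j$ is even, $X_i\in\mathcal W_0$, and $(X_j-X_i)/\|X_j-X_i\|_\infty\in U$. Define
$$\Theta_{ij}=\begin{cases}\ \ \varsigma&\text{if $(i,j)$ is eligible and } t-s<t_{ij}\le t\quad(\text{inner pairs}),\\ -\varsigma&\text{if $(i,j)$ is eligible and } t<t_{ij}\le t+s\quad(\text{outer pairs}),\\ \ \ 0&\text{otherwise.}\end{cases}$$
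By Chernoff's bound, w.o.p. there are $\asymp n$ odd indices $i$ with $X_i\in\mathcal W_0$, and each lies in $\asymp Ns$ inner pairs and $\asymp Ns$ outer pairs. By Lemma 2(b), every row and column of $\Theta$ has $O(Ns)$ nonzero entries. Hence $\|\Theta\|_{\rm op}\lesssim Ns$.

Put $\lambda=L^{-2}(nNs)^{-1/2}$ and
$$\Gamma(t')=2\lambda\sum_{i,j}\Theta_{ij}\,\Delta M_{ij}\,\sigma^2(X_j).$$
Then $|\Gamma|\lesssim\lambda ns=L^{-2}\sqrt{Vs}$.

Consider an inner or outer pair that lies within the box at some log-bandwidth in $J_0$. By Lemma 2(a),
$$N_hW_{ij}=K\big((X_j-X_i)/h\big)/p(X_i)+o(1),$$
and likewise for $W_{ji}$. Since $s+|J_0|=o(1)$ and $K$ is even, both $\varsigma W_{ij}$ and $\varsigma W_{ji}$ are $\gtrsim1/N$.

If $t'\ge t+s$, all outer pairs enter the box and no inner pair crosses. If $t'\le t-s$, all inner pairs leave the box and no outer pair crosses. In both cases, Lemma 4(a) gives $\Theta_{ij}\Delta M_{ij}\gtrsim1/N$ for the pairs of the crossing kind. For pairs of the other kind, it gives $|\Delta M_{ij}|\lesssim\rho/N=o(1/N)$. Thus $\Gamma(t')\gtrsim\lambda ns$.

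*Step 3: the coupling.* Let $v$ be the vector $\lambda\Theta\xi$ with each coordinate clipped to $[-(Ln)^{-1/2},(Ln)^{-1/2}]$. Then $\|v\|_2^2\le1/L$ always. By (1), $|\lambda(\Theta\xi)_i|\lesssim1/(L\sqrt n)$ w.o.p., so w.o.p. no clipping occurs. The vector $v$ is supported on odd indices, and it depends only on $X$ and the even coordinates of $\xi$.

Define
$$\chi_i(x)=\frac{\operatorname{sgn}x-\mathbb E[\operatorname{sgn}\xi_i\mid X]}{\mathbb E[\,|\xi_i|\mid X]}.$$
The denominator is bounded below, because the conditional variance is bounded below and the fourth moment is bounded. So $\chi_i$ is bounded, $\mathbb E[\chi_i(\xi_i)\mid X]=0$, and $\mathbb E[\xi_i\chi_i(\xi_i)\mid X]=1$.

Select each odd index independently with probability $\pi=n^{-1/2}$. For a selected $i$, draw $\xi_i'$ afresh, with density $1+v_i\chi_i/\pi$ relative to the conditional law of $\xi_i$. This density lies in $[0,2]$ and gives mean $v_i/\pi$. For all other $i$, put $\xi_i'=\xi_i$.

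The law of $(X,\xi')$ has density $\Lambda=\prod_{i\text{ odd}}(1+v_i\chi_i(\xi_i))$ relative to that of $(X,\xi)$. Condition on $X$ and the even coordinates, and apply $1+x\le e^x$ and Hoeffding's lemma. This gives
$$\mathbb E\Lambda^L\le\mathbb E\exp(CL^2\|v\|_2^2)\le e^{CL}.$$
By Hölder's inequality, $\Pr[(X,\xi')\in\mathcal E]\le e^C\Pr[(X,\xi)\in\mathcal E]^{1-1/L}$. Since $x^{1-1/L}\le e^2(x+n^{-2})$ on $[0,1]$, this proves (a).

*Step 4: the effect on the score.* Let $\delta=\xi'-\xi$ and $y=\Delta M\,\xi+\Delta\ell$. For odd $i$, we have $\bar\delta_i:=\mathbb E[\delta_i\mid X,\xi]=v_i-\pi\xi_i$. By (3),
$$\Delta Z'-\Delta Z=2v^\top y-2\pi\sum_{i\text{ odd}}\xi_iy_i+2\sum_{i\text{ odd}}(\delta_i-\bar\delta_i)y_i+\delta^\top\Delta M\,\delta .$$
W.o.p., $|\xi_i|+|\delta_i|\lesssim L$ and $|y_i|\lesssim L\sqrt{\rho/N}$ for all $i$ and $t'$. We bound the four terms in turn, w.o.p. and for all $t'$.

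First, the conditional mean of $2\lambda\xi^\top\Theta^\top y$ given $X$ is $\Gamma(t')$. By (1),
$$|2v^\top y-\Gamma(t')|\lesssim\lambda L^2\|\Theta\|_{\rm op}\big(\|\Delta M\|_F+\|\Delta\ell\|_2\big)\lesssim\sqrt{s/V}\,\sqrt{V\rho}.$$

Second, $\Delta M_{ii}=O(\rho/N)$, so (1) gives
$$\pi\Big|\sum_{i\text{ odd}}\xi_iy_i\Big|\lesssim\pi\big(V\rho+L^2\sqrt{V\rho}\big)\lesssim\big(N^{-1/2}+L^2n^{-1/2}\big)\sqrt{V\rho}.$$

Third, condition on $(X,\xi)$ with $\max_i|\xi_i|\lesssim L$. The $\delta_i$ are then independent, with $q$th absolute moments at most $\pi\,q!\,(CL)^q$. By Bernstein's inequality, the third term is
$$O\big(L^2\sqrt{n\pi}\,\max_i|y_i|\big)=O\big(L^3n^{-1/4}\sqrt{V\rho}\big).$$

Fourth, $O(\sqrt n)$ indices are selected. By Chernoff's bound and Lemma 4, the sum of $|\Delta M_{ij}|$ over the selected $j$ is $O(\pi\rho+L^2/N)$ for every $i$. Hence
$$|\delta^\top\Delta M\,\delta|\lesssim L^2\rho+L^4\sqrt n/N\lesssim L^2V^{-1/2}\sqrt{V\rho}+L^4\sqrt{V/N}.$$

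Every coefficient of $\sqrt{V\rho}$ in these four bounds is $o(n^{-\kappa})$. Since $\sqrt{V\rho}\le\sqrt{V|t'-t|}+L\sqrt{V/N}$, this proves (b). ∎

The error in Lemma 7 grows with $|t'-t|$, so we include the same slack in the notion of a near-minimizer. Call $t\in J_0$ *$(\eta,\alpha)$-low* if
$$Z(t)\le Z(t')+L^\alpha\Big(\sqrt{V\eta}+n^{-\kappa}\sqrt{V|t'-t|}\Big)\qquad\text{for all }t'\in J_0.$$
Let $\mu(\eta,\alpha)$ be the supremum, over deterministic $\eta$-separated sets $\mathcal T\subset J_0$, of the expected number of $(\eta,\alpha)$-low points in $\mathcal T$.

**Lemma 8.** *Uniformly in $\eta\gtrsim L^2/N$, we have $\mu(\eta,5)\lesssim L^{C}$, where $C$ depends only on $d$ and $k$.*

*Proof.* For $\eta\ge T$, trivially $\mu(\eta,\alpha)\le2L^2+1$. For $L^2/N\lesssim\eta<T$ and fixed $\alpha\ge5$, put $\eta'=n^{2\kappa}\eta$. We prove
$$\mu(\eta,\alpha)\lesssim L^{2\alpha+6}\,\mu(\eta',\alpha+3)+1. \tag{7}$$
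At most $\lceil1/(2\kappa)\rceil$ applications of (7) reach a scale of at least $T$, which proves the lemma.

Put $s=L^{2\alpha+6}\eta$. Partition $J_0$ into consecutive cells of length $\eta'$, the last possibly shorter. Call $t$ a *winner* if:

- $t$ is $(\eta,\alpha+2)$-low; and
- $Z(t')>Z(t)$ for every $t'$ in the cell of $t$ with $|t'-t|\ge s$.

Fix $t\in\mathcal T$ and apply Lemma 7. Here $L^{-2}\sqrt{Vs}=L^{\alpha+1}\sqrt{V\eta}$ and $L^5\sqrt{V/N}\lesssim L^4\sqrt{V\eta}$. Suppose that $t$ is $(\eta,\alpha)$-low for $Z$ and that the event in Lemma 7(b) holds. Then $t$ is $(\eta,\alpha+2)$-low for $Z'$.

Within the cell of $t$, we have $n^{-\kappa}\sqrt{V|t'-t|}\le\sqrt{V\eta}$. So for $t'$ in this cell with $|t'-t|\ge s$,
$$\Delta Z'\ge\big(cL^{\alpha+1}-2L^\alpha-O(L^4)\big)\sqrt{V\eta}>0 .$$
Thus $t$ is a winner for $Z'$. By Lemma 7(a),
$$\Pr[t\text{ is $(\eta,\alpha)$-low for }Z]\lesssim\Pr[t\text{ is a winner for }Z]+n^{-2}. \tag{8}$$

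Two winners in one cell are less than $s$ apart, since otherwise each would have a smaller score than the other. So a cell contains at most $s/\eta+1$ winners from $\mathcal T$.

On the event of Lemma 6(c), the left endpoint of any cell containing a winner is $(\eta',\alpha+3)$-low. The left endpoints form a deterministic $\eta'$-separated set. Summing (8) over the at most $n$ points of $\mathcal T$ now gives (7). ∎

### 3.8. Summary of correctness and time complexity

*Proof of Theorem 1.* By Lemma 6(a), w.o.p. one of the final sweeps covers $e^{\hat t}$. The output is then a global minimizer.

The pilot uses $O(L)$ evaluations, and there are $O(L)$ levels. Work on the events of Lemmas 2, 3 and 6. A level $\eta\ge T$ has $O(L^2)$ survivors. At a level $\eta<T$, we have $\tau(\eta)\lesssim L^3\sqrt{V\eta}$, so every survivor is an $(\eta,5)$-low point of $\eta\mathbb Z\cap J_0$. By Lemma 8, the expected number of such points is $O(L^C)$.

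Each survivor costs three evaluations or one sweep. The last level has $\eta\asymp L^2/N$, so by Lemma 2(b) each sweep processes $O(nL^2)$ pairs. The expected cost on these events is therefore $nL^{O(1)}$.

On every input, the algorithm makes $O(n)$ evaluations and sweeps, and so runs in polynomial time. The exceptional events contribute $o(1)$ to the expectation. ∎

## 4. Worst-case inputs

In the *Orthogonal Vectors* problem, we are given $a_0,\dots,a_{r-1}$ and $c_0,\dots,c_{r-1}$ in $\{0,1\}^q$, and must decide whether $a_i\cdot c_j=0$ for some $i,j$. For $q=\lceil\log^2r\rceil$, SETH rules out time $O(r^{2-\epsilon})$ on a word RAM, for every $\epsilon>0$ (Williams 2005). We take SETH in its form for randomized algorithms.

We encode a pair of vectors by a single bandwidth. Similar encodings by a shift are used for geometric matching problems (Bringmann and Nusser 2021).

**Theorem 2.** *Assume SETH. Let $k=0$, $\bar h=1$ and $\epsilon>0$, and let the inputs be $O(\log n)$-bit numbers. No word RAM algorithm with running time $O(n^{2-\epsilon})$ can do either of the following on all inputs.*

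(a) *For $d=1$ and $\mathcal W=[1/4,1/2]$, find $h\in H$ whose score is within any prescribed finite factor of the minimum.*

(b) *For $d=2$ and the untrimmed score, find a minimizer over $H$.*

*Proof.* We may assume that no vector is zero. Put $E=3(q+1)r^2$ and, with $1\le l\le q$,
$$\mathcal P=\{ri+3lr^2:\ a_i[l]=1\},\qquad \mathcal Q=\{j-3lr^2:\ c_j[l]=1\}.$$
Then $\mathcal P\subset(0,E)$ and $\mathcal Q\subset(r^2-E,\,0)$. For $\theta\in[0,r^2)$, write $\lfloor\theta\rfloor=ri+j$ with $0\le i,j<r$. Elements with different values of $l$ cannot sum to a number in $[0,r^2)$. Therefore
$$\lfloor\theta\rfloor\notin\mathcal P+\mathcal Q\iff a_i\cdot c_j=0. \tag{9}$$
Both instances below have $r\le n=O(rq)$ points.

(a) Let $\omega$ be the largest power of two not exceeding $1/(8nE)$. Use the following data.

| Location | Response |
|---|---|
| $1/2-\omega x$, for $x\in\mathcal P\cup\{0,E\}$ | $0$ |
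| $3/4+\omega y$, for $y\in\mathcal Q$ | $+1$ |
| $3/4+\omega(y+1)$, for $y\in\mathcal Q$ | $-1$ |
| $1/2+\omega$ and $3/4+\omega r^2$ | $+1$ |
| $3/4-\omega E$ | $-1$ |

Only the points in the first row lie in $\mathcal W$. For every $h\in H$, their boxes contain all first-row points and $1/2+\omega$. Write $h=1/4+\omega\theta$. The responses in the box of the point indexed by $x$ sum to
$$\mathbb I[\theta-x<-E]+\mathbb I[\lfloor\theta\rfloor-x\in\mathcal Q]+\mathbb I[\theta-x\ge r^2].$$
If $\theta<0$, this is positive for $x=E$. If $\theta\ge r^2$, it is positive for $x=0$. Otherwise only the middle term can be nonzero, and only for $x\in\mathcal P$.

By (9), $\mathrm{CV}(h)=0$ exactly when $\theta$ encodes an orthogonal pair. If such a pair exists, any approximation within a finite factor must reveal one.

(b) Put $G=10E$. Use the following data, translated and scaled into the unit square by a power of two of order $1/G$.

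| Location | Response |
|---|---|
| $(-x,0)$, for $x\in\mathcal P$ | $0$ |
| $(G+y,\,E)$, for $y\in\mathcal Q$ | $+1$ |
| $(G+y+1,\,-E)$, for $y\in\mathcal Q$ | $-1$ |
| $(3G/2,\,\pm G)$ | $\pm1$ |
| $(0,4G)$ and $(G,4G)$ | $n$ |
| $(2G+r^2,\,4G)$ and $(2G+r^2+1,\,4G)$ | $0$ |

Write $h=G+\theta$ in the unscaled coordinates. If $\theta<0$, the point $(0,4G)$ has no neighbour and the score is infinite. If $\theta\ge r^2$, the fit at $(G,4G)$ is at most $(n+2)/3$, so the score exceeds $n$.

Now let $0\le\theta<r^2$. After scaling, these bandwidths lie in $H$.

- Each point in the last three rows has neighbours, and all of them share its response. Its residual is zero.
- A point in the second or third row sees the rest of those two rows, the fourth-row point of its own sign, and possibly some zeros. These responses sum to zero, so its squared residual is $1$.
- The responses seen by $(-x,0)$ sum to $\mathbb I[\lfloor\theta\rfloor-x\in\mathcal Q]$.

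Hence $2|\mathcal Q|\le\mathrm{CV}(h)\le n$. By (9), equality holds on the left exactly when $\theta$ encodes an orthogonal pair.

In either case, testing the pair encoded by the output solves Orthogonal Vectors. Since $n=O(r\log^2r)$, a running time of $O(n^{2-\epsilon})$ contradicts SETH. ∎

## 5. Discussion

**Logarithmic factors.** Theorem 1 is asymptotic. The recursion (7) gives a large exponent $C$, and the factor $L^3$ in the threshold is there to dominate unknown constants. We have not optimized either and report no experiments. An implementation would need a threshold calibrated to the noise level.

**Degenerate models.** Assumption 3 excludes, for example, a regression function that is a polynomial of degree at most $k$. Our proof needs the bias to confine the minimizer to small bandwidths, where $V$ is a power of $n$. We leave open such models, rough regression functions, and untrimmed scores of even degree.

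**Several bandwidths.** With one bandwidth per coordinate, a single evaluation still takes near-linear time. The score then becomes a random field, and it would be interesting to know whether its near-minimizers can be counted in the same way.

## 6. Conclusion

For box kernels, the cost of exact cross-validation depends on how the data arise. Under SETH, arbitrary inputs require essentially quadratic time, already for local averaging. Under Assumptions 1–3, with trimming for even degrees, an expected polylogarithmic number of evaluations and short sweeps finds the global minimizer with overwhelming probability. In that setting, choosing the bandwidth costs only a polylogarithmic factor more than fitting at a known one.
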